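# Approximate Weights Suffice for Identification with Multiple Treatments and Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When several treatments and outcomes share a hidden confounder, some of them can act as proxies for it. Wu et al. (2023) used this to identify treatment effects from a missing edge in the causal graph. Their proof rests on the theory of bridge functions, in which Picard's theorem supplies an exact solution of an ill-posed integral equation. We prove their identification theorem without solving any equation. By completeness, functions of one proxy approximate the hidden inverse propensity weight. By the Cauchy–Schwarz inequality, all weights that asymptotically balance the other proxy give the same mean outcome. We also construct two models showing that the summability hypothesis behind this inequality cannot be omitted.

## 1 Introduction

Hidden confounding is a main obstacle to learning treatment effects from observational records. Proximal causal learning overcomes it with two proxies $Z$ and $W$ of the confounder $U$ (Miao et al., 2018). Wu et al. (2023) observed that a study with many treatments and outcomes may already contain such a pair. Their main result, Theorem 4.4, states that a suitable missing edge, together with completeness and regularity conditions, makes the average effect identifiable.

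Their proof selects the proxies and then appeals to proximal identification, which has two stages. First, Picard's theorem gives a *bridge function* $h$ solving $\mathbb E[Y-h(W)\mid Z,a]=0$. Second, completeness transfers this equation from $Z$ to $U$, where it can be integrated. The argument thus constructs a function in order to determine a single number.

We determine the number directly. If $U$ were observed, we would weight the units treated with $a$ by their inverse propensity. This weight gives $W$ its population distribution and gives $Y$ its interventional mean. A weight depending only on $Z$ can do both to any accuracy. Only the first property is visible in the observed distribution, but one application of Cauchy–Schwarz shows that it forces the second.

**Contributions.**

1. We give a self-contained proof of the identification theorem that uses no bridge function, no Picard theorem and no earlier identification result.
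2. We use two of the four completeness conditions and one of the two summability conditions of Wu et al. (2023). A single argument verifies their three proxy configurations.
3. We show that all four completeness conditions together do not identify the effect without summability.

## 2 Related works

**Causal Inference with Multiple Treatments or Outcomes.** Wang & Blei (2019) proposed exploiting a confounder shared by many treatments, and D'Amour (2019) showed that this structure alone is insufficient. Wang & Blei (2021) added a treatment with no effect on the outcome, while Zhou et al. (2020) used parallel outcomes. The combined setting, the choice of proxies and the identifiability statement below are due to Wu et al. (2023).

**Proximal Causal Learning for Identifiability.** The simplest earlier proof known to us is the two-stage argument above (Miao et al., 2018, Proposition 1 and Theorem 1), which takes Picard's theorem from Carrasco et al. (2007). Deaner (2020) and Cui et al. (2023) gave a version that solves exactly for a weight $q(Z)$. Kallus et al. (2021) replaced completeness by the existence of both bridges. Recent accounts retain the bridge argument (Schott, 2026; Ham et al., 2026). **In contrast**, our weights are only approximate, and they need not converge.

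**Balancing Weights.** Controlling bias by imbalance is an established idea, used with hidden confounders by Bennett & Kallus (2019) and Jung (2026). The closest work is Deaner (2020). His Theorem 1.2(b) is, up to the target population, our bound (7), and we do not claim that bound as new. He states it as a well-posedness result, after identifying the effect through bridge functions. Here the bound is proved without bridges, and identification is deduced from it.

## 3 Multiple treatments and multiple outcomes

**Problem setup & Notations.** We observe covariates $X$, treatments $A_1,\dots,A_I$ and outcomes $Y_1,\dots,Y_J$, but not the confounder $U$. Fix $S\subseteq\{1,\dots,I\}$ and $Y:=Y_j$. Let $Y(a)$ be the outcome under $\mathrm{do}(A_S=a)$. The target is $\mathbb E[Y\mid \mathrm{do}(a)]=\mathbb E[Y(a)]$, where $Y(a)$ is integrable.

We write $p$ for densities. As treatments are continuous, statements involving conditional distributions are meant for almost every conditioning value.

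**Assumption 3.1 (Shared confounding).** The data follow a structural causal model
$$A_i=F_i(U,X,\varepsilon_i),\qquad Y_l=G_l(A_{\mathrm{pa}(l)},U,X,\eta_l),$$
whose noises are mutually independent and independent of $(U,X)$.

**Assumption 3.2 (Null proxy).** One of the following holds.

- **(i)** $J\ge3$, and $A_S\not\to Y_l$ for some $l\ne j$.
- **(ii)** At least two treatments lie outside $S$, and $A_i\not\to Y_j$ for some $i\notin S$.
- **(iii)** $A_i\not\to Y_l$ for some $i\notin S$ and $l\ne j$.

**Assumption 3.3 (Positivity).** $p(a\mid U,X)>0$ almost surely.

Consistency, $Y=Y(A_S)$, follows from the structural equations.

## 4 Identifiability

### 4.1 Identification with proxies

Let $Z$ and $W$ be two treatments or outcomes outside $A_S$ and $Y$. Let $C$ consist of $X$ and some of the remaining treatments. We call $(Z,W,C)$ *admissible* if
$$Z\perp Y\mid A_S,U,C,\qquad\quad W\perp (A_S,Z)\mid U,C. \tag{1}$$
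These are the proxy conditions of Wu et al. (2023, Eqs. 2–3), with the adjustment variables written as $C$.

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, an admissible triple exists.*

*Remark 4.2.* In (i), $A_S\not\to Y_l$ means that $Y_l$ has no parent in $A_S$. One absent arrow out of several would not guarantee a proxy $W$. No case of the original theorem is lost: its completeness assumption concerns an admissible pair, and our proof applies to every such pair.

Fix an admissible triple and a stratum $\{A_S=a,\ C=c\}$. We write $\mathsf E$ for expectation within this stratum. The norm $\|\cdot\|$ and the spaces $L^2(U)$, $L^2(Z)$, $L^2(W)$ also refer to it. Put
$$g:=\mathsf E[Y\mid Z],\qquad \rho:=\frac{p(W\mid c)}{p(W\mid a,c)},\qquad m:=\mathsf E[Y\mid U].$$
The observed distribution determines $g$ and $\rho$.

**Assumption 4.3 (Completeness).** In almost every stratum:

1. if $\nu\in L^2(U)$ and $\mathsf E[\nu\mid Z]=0$, then $\nu=0$;
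2. if $q\in L^2(Z)$ and $\mathsf E[q\mid W]=0$, then $q=0$.

**Assumption 4.4 (Regularity).** In almost every stratum, $g$, $\rho$ and $m$ are square-integrable, and $q\mapsto\mathsf E[q\mid W]$ has a singular system satisfying
$$\mathsf E[q\mid W]=\sum_n\lambda_n\,\mathsf E[q\psi_n]\,\varphi_n,\qquad\quad \kappa^2:=\sum_n\lambda_n^{-2}\,\mathsf E[g\psi_n]^2<\infty. \tag{2}$$
Here $\lambda_n>0$, and $(\psi_n)\subset L^2(Z)$ and $(\varphi_n)\subset L^2(W)$ are orthonormal.

Appendix A matches these assumptions with those of Wu et al. (2023).

**Theorem 4.5.** *Let Assumptions 3.1–3.3 hold, and let Assumptions 4.3 and 4.4 hold for an admissible triple $(Z,W,C)$. Then the observed distribution determines $\mathbb E[Y\mid\mathrm{do}(a)]$. It is the average over $C$ of*
$$\mathbb E[Y(a)\mid C=c]=\inf_{q\in L^2(Z)}\Big\{\mathsf E[gq]+\kappa\,\big\|\rho-\mathsf E[q\mid W]\big\|\Big\}. \tag{3}$$

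The first term in (3) is the mean outcome under the weight $q(Z)$. The second measures how far the weighted distribution of $W$ is from $p(w\mid c)$. The proof is in Appendix B.2.

### 4.2 Role of the assumptions

Wu et al. (2023) impose their regularity conditions just before their theorem and state them in an appendix. These conditions are an essential part of the result.

**Proposition 4.6.** *There are two models with the same graph and observed distribution, but with different values of $\mathbb E[Y\mid\mathrm{do}(a)]$ for every $a$. Both satisfy Assumptions 3.1–3.3, all four completeness conditions of Wu et al. (2023), and all their regularity conditions other than the two summability conditions.*

The source also suppresses the remaining treatments when it writes completeness and regularity. Those needed in (1) must be counted among the covariates, as we do through $C$. Appendix B.4 shows that the statement is otherwise false. Neither example is used in the proof of Theorem 4.5.

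## 5 Conclusions and Discussions

The identification theorem follows from inverse propensity weighting, a density argument and the Cauchy–Schwarz inequality. Our inequality (6) is a dual form of Picard's solvability criterion, but we never pass from the inequality to a solution. So there is no bridge to construct, to integrate under a second distribution, or to select measurably across strata.

**Limitation and Future Works.** Formula (3) concerns the population distribution and a given choice of proxies. We do not treat the edge test or the estimator of Wu et al. (2023). It would be useful to know the weakest condition that can replace $\kappa<\infty$.

## References

- A. Bennett and N. Kallus. Policy evaluation with latent confounders via optimal balance. arXiv:1908.01920, 2019.
- M. Carrasco, J.-P. Florens and E. Renault. Linear inverse problems in structural econometrics estimation based on spectral decomposition and regularization. *Handbook of Econometrics*, 6:5633–5751, 2007.
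- Y. Cui, H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 2023. arXiv:2011.08411.
- A. D'Amour. On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. arXiv:1902.10286, 2019.
- B. Deaner. Proxy controls and panel data. arXiv:1810.00283, version of July 2020.
- D. Ham, S. Wu and Y. Cui. Debiased inference for proximal dose-response function. arXiv:2608.00404, 2026.
- Y. Jung. Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051, 2026.
- N. Kallus, X. Mao, M. Uehara and Z. Zhang. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, first version 2021.
- W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4):987–993, 2018.
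- C. Schott. Identifying interventional joint distributions via extended bridge functions. arXiv:2605.20007, 2026.
- Y. Wang and D. Blei. The blessings of multiple causes. *Journal of the American Statistical Association*, 114(528):1574–1596, 2019.
- Y. Wang and D. Blei. A proxy variable view of shared confounding. *International Conference on Machine Learning*, 10697–10707, 2021.
- Y. Wu, M. Liu, J. Yan, Y. Fu, S. Wang, Y. Wang and X. Sun. The blessings of multiple treatments and outcomes in treatment effect estimation. arXiv:2309.17283, 2023.
- Y. Zhou, D. Tang, D. Kong and L. Wang. The promises of parallel outcomes. arXiv:2012.05849, 2020.

## Appendix A. Regularity condition

Assumption 4.3 of Wu et al. (2023) requires that conditional expectation be injective in four directions: from $U$ to $Z$, from $Z$ to $W$, from $U$ to $W$, and from $W$ to $Z$. We keep the first two.

Our Assumption 4.4 comes from their Appendix B.

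- They assume $\iint p(w\mid z,a)\,p(z\mid w,a)\,dw\,dz<\infty$, which provides the singular system in which their conditions are stated. They also assume $\|g\|<\infty$ and $\kappa<\infty$.
- They assume $\int p(a\mid w)^{-2}p(w\mid a)\,dw<\infty$. By Bayes' rule, this is $\|\rho\|<\infty$.
- They assume a second summability condition, with $1/p(a\mid W)$ in place of $g$. We do not need it.

We have made one tacit convention explicit, namely $\|m\|<\infty$. It holds whenever $Y$ has finite variance. The bridge argument needs it too, because it applies completeness for square-integrable functions to $m-\mathsf E[h(W)\mid U]$ with $h\in L^2(W)$.

## Appendix B. Identification

### B.1 Proof of Lemma 4.1

Choose the proxies as follows, and let $C$ contain $X$ and all remaining treatments.

| Case | $W$ | $Z$ |
|---|---|---|
| (i) | $Y_l$ | an outcome other than $Y_j,Y_l$ |
| (ii) | a treatment outside $S\cup\{i\}$ | $A_i$ |
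| (iii) | $A_i$ | $Y_l$ |

Condition on $(U,C)$. The noises of $A_S$, $W$, $Z$ and $Y$ remain independent. In every row, $A_S$ and $W$ depend only on their own noises, $Z$ depends only on $A_S$ and its own noise, and $Y$ depends only on $(A_S,W)$ and its own noise. Both statements in (1) follow. ∎

### B.2 Proof of Theorem 4.5

Fix a stratum and put $\theta:=\mathbb E[Y(a)\mid C=c]$.

**1. The hidden weight.** By Assumption 3.1, $A_S$ is independent of $(Y(a),C)$ given $(U,X)$. Hence $m(u)=\mathbb E[Y(a)\mid u,c]$ and $p(a\mid u,c)=p(a\mid u,x)>0$. The weight $r:=p(U\mid c)/p(U\mid a,c)$ therefore changes the distribution of $U$ in the stratum to $p(u\mid c)$. Since $p(w\mid u,a,c)=p(w\mid u,c)$ by (1),
$$\mathsf E[mr]=\theta,\qquad\quad \mathsf E[r\mid W]=\frac{\int p(W\mid u,c)\,p(u\mid c)\,du}{p(W\mid a,c)}=\rho. \tag{4}$$
Here $mr$ is integrable because $Y(a)$ is.

**2. Observable weights approximate it.** For $q\in L^2(Z)$, write $\bar q:=\mathsf E[q\mid U]$. Given $U$, the proxy $Z$ is independent of $Y$ and of $W$, so
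$$\mathsf E[gq]=\mathsf E[m\bar q],\qquad\quad \mathsf E[q\mid W]=\mathsf E[\bar q\mid W].$$
The functions $\bar q$ form a dense subspace of $L^2(U)$. Indeed, any $\nu$ orthogonal to all of them has $\mathsf E[\nu\mid Z]=0$, so it vanishes by Assumption 4.3(1). Choose $q_k$ with $\|\bar q_k-\min(r,k)\|\le1/k$. By (4) and dominated convergence, with dominating functions $|m|r$ and $\rho^2$,
$$\mathsf E[gq_k]\to\theta,\qquad\quad \big\|\rho-\mathsf E[q_k\mid W]\big\|\to0. \tag{5}$$

**3. Balance determines the mean.** By (2) and Assumption 4.3(2), only $q=0$ is orthogonal to every $\psi_n$. So Parseval's identity and Cauchy–Schwarz give, for all $q\in L^2(Z)$,
$$\big|\mathsf E[gq]\big|=\Big|\sum_n\frac{\mathsf E[g\psi_n]}{\lambda_n}\cdot\lambda_n\mathsf E[q\psi_n]\Big|\le\kappa\,\big\|\mathsf E[q\mid W]\big\|. \tag{6}$$
Apply this to $q_k-q$ and let $k\to\infty$. By (5),
$$\big|\theta-\mathsf E[gq]\big|\le\kappa\,\big\|\rho-\mathsf E[q\mid W]\big\|. \tag{7}$$
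The infimum in (3) is at least $\theta$ by (7), and at most $\theta$ by (5). It depends only on the observed distribution. Averaging over $C$ gives $\mathbb E[Y(a)]$. ∎

### B.3 Proof of Proposition 4.6

**Construction.** Take $(A_1,A_2,Y_1,Y_2)=(A,W,Y,Z)$, with $S=\{1\}$ and no covariates. Let $U$ be uniform on $[0,1]$. The other variables have ranges $A\in[-1,1]$, $W,Z\in[0,1]$ and $Y\in\{-1,1\}$. Let $s=1$ if $a\ge0$ and $s=-1$ otherwise. We use the orthonormal basis $e_0=1$, $e_n(t)=\sqrt2\cos(\pi nt)$ of $L^2[0,1]$.

Put $\delta=1/100$. The two models are indexed by $\theta\in\{\delta,-\delta\}$. Set $b_1=1/4$. For $n\ge2$, set $b_n=1$ if $(-1)^n\delta=\theta$, and $b_n=2^n$ otherwise. Define
$$f_1=1+sb_1e_1,\qquad f_n=1+b_ne_n\quad(n\ge2),$$
$$m=\theta(1-4se_1)+\sum_{n\ge2}\frac{(-1)^n\delta-\theta}{b_n}\,e_n,$$
$$B(z,u)=\sum_{n\ge1}\delta^{n-1}e_{n-1}(z)f_n(u),\qquad K(w,u)=1+\sum_{n\ge1}\frac{\delta^n}{b_n}\,e_n(w)e_n(u).$$
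The series converge uniformly, and geometric sums give $|B-f_1|<0.1$, $|K-1|<0.1$ and $|m|<0.1$. Also $|f_1-1|<0.36$. Hence
$$p(a,z,w,y\mid u)=\tfrac12B(z,u)\cdot\tfrac12\big(K(w,u)+y\,m(u)\big)$$
is a positive density. Its two factors are $p(a,z\mid u)$ and $p(w,y\mid u,a)$, and $p(w\mid u,a)=K(w,u)$ does not depend on $a$. It is therefore generated by a model as in Assumption 3.1 with $W\not\to Z$, which is case (iii). The treatment density $p(a,w\mid u)=f_1K/2$ lies in $(0,1)$.

**Different effects, equal observed distributions.** We have $\mathbb E[Y\mid\mathrm{do}(a)]=\int m=\theta$. The observed density depends on the model only through the integrals
$$\int f_1K\,du=1+s\delta e_1(w),\qquad \int f_1m\,du=0,$$
$$\int f_nK\,du=1+\delta^ne_n(w),\qquad \int f_nm\,du=(-1)^n\delta\qquad(n\ge2).$$
None of them depends on $\theta$.

**Completeness and regularity.** Given $a$, the joint density of $(U,Z,W)$ is bounded above and away from zero, and $Y$ is bounded. This gives the integral conditions of Appendix A. It also identifies the three $L^2$ spaces with $L^2[0,1]$, up to equivalent norms.

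View $B$ and $K$ as integral operators acting on functions of $u$. The four completeness conditions say that $B$, $KB^*$, $\nu\mapsto K(f_1\nu)$ and $BK$ are injective. It suffices to check $K$, $B^*$ and $B$. Write $\nu_n=\int\nu e_n$.

- $K$ is diagonal with nonzero entries.
- For $n\ge1$, the $e_n$-coefficient of $B^*\nu$ is a nonzero multiple of $\nu_{n-1}$.
- If $B\nu=0$, then $\int\nu f_n=0$, so $|\nu_0|=b_n|\nu_n|$ for all $n\ge1$. Since $\nu_n\to0$ and $b_n=1$ infinitely often, $\nu_0=0$. Hence $\nu=0$. ∎

### B.4 Additional information

We show that completeness given only $A_S$ is insufficient when (1) requires adjusting for another treatment. The example is in the spirit of D'Amour (2019). Let $U$ and all noises be independent standard normal variables. For $t=\pm1$, set
$$A_1=U/3+\varepsilon_1,\qquad A_2=U+\varepsilon_2,\qquad A_3=U+\varepsilon_3,$$
$$Y_1=t\Big(U-\frac{3A_1+9A_2+9A_3}{28}\Big)+\eta_1,\qquad Y_2=A_3+\eta_2.$$
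The bracket equals $U-\mathbb E[U\mid A_1,A_2,A_3]$. So $Y_1$ is centred normal and independent of the other observed variables, and the observed distribution does not depend on $t$. Yet $\mathbb E[Y_1\mid\mathrm{do}(A_1=a)]=-3ta/28$.

The triple $(Z,W,C)=(Y_2,A_2,A_3)$ is admissible by case (iii). Suppose we condition only on $A_1=a$. Each pair among $U,Z,W$ is then normal with a correlation $\tau\in(0,1)$. By Mehler's formula, each conditional expectation is diagonal in the Hermite bases with entries $\tau^n$. All four completeness conditions and the double-integral condition therefore hold. Also $g=0$, so $\kappa=0$.

Finally, given $a$, the variances of $W$ and $Z$ are $1.9$ and $2.9$, and their covariance is $0.9$. Reweight $Z$ to a normal distribution with a suitable mean and with its variance multiplied by $110/81$. This gives $W$ its marginal distribution $N(0,2)$. Since $110/81<2$, the weight is square-integrable. Thus $\|\rho\|<\infty$, and the second summability condition follows from Bessel's inequality.

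All the completeness and regularity conditions hold with $A_3$ omitted, but the effect is not identified. They must therefore be imposed given $C$, as in Section 4.1.
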